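# Optimal accuracy of estimation for cooperative sequential adsorption with unbounded convex rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For cooperative sequential adsorption with finitely many positive rates, Penrose and Shcherbakov proved that the maximum likelihood estimator is asymptotically normal, with error of order $m^{-1/2}$ in a window of volume $m$. We find the optimal order of the error in the same thermodynamic limit, with known interaction radius, when the rates $\beta_k$ are positive and comparable to an unbounded convex sequence. A fixed $\beta_j$ can be estimated with error of order $m^{-1/2}$ if and only if $\inf_p\sum_{k=p}^{2^p}1/\beta_k>0$. This condition is strictly stronger than non-explosion. Throughout the class our lower bound is attained by a partial likelihood estimator. If the rates are nondecreasing, this estimator is asymptotically normal after studentisation.

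## 1 Introduction

This paper concerns the limits of the estimation theory developed by Penrose and Shcherbakov [1, 2] for cooperative sequential adsorption (CSA). In CSA, points are placed in a window one at a time. A location with $k$ earlier points within distance $R$ has weight $\beta_k$. In [2] the maximum likelihood estimator is shown to be asymptotically normal on the scale $m^{-1/2}$, when the window has volume $m$ and the number of points is proportional to $m$, below jamming.

Both papers, and the account of estimation in the survey [3], assume that $\beta_k=0$ for all large $k$. This excludes models in which attraction keeps increasing with crowding. We ask how fast $\beta_k$ can grow before accuracy $m^{-1/2}$ becomes impossible, and what replaces it.

We answer both questions for positive rates comparable to an unbounded convex sequence. The optimal error for a fixed $\beta_j$ has order $(m\tau_m^{j+1})^{-1/2}$, where $\tau_m\le1$ is an explicit function of the rates. For example, if $\beta_k=(k+1)^2$, the optimal error for $\beta_1$ has order $m^{-1/2}\log m$. The sequence $\tau_m$ stays away from zero exactly when
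$$\inf_{p\ge1}\ \sum_{k=p}^{2^p}\frac1{\beta_k}>0. \tag{1}$$
One might expect the boundary to be $\sum_k1/\beta_k=\infty$, the condition for non-explosion of the associated birth process. Section 7 gives non-explosive models that violate (1).

The intuition for (1) is as follows. A large window soon contains a chance cluster of about $\log m$ points. This cluster grows to size $m$ in time about $\sum_{\log m\le k\le m}1/\beta_k$. If that time is small, the sample is used up while most of the window is still empty.

## 2 CSA with unbounded rates

The proofs in [1, 2] rest on the limit theory of Penrose and Yukich [4], where points are accepted from an input of bounded intensity. That setting has recently been extended to unbounded interaction ranges [5]. Rates converging to a positive limit were studied in [6]. For exponential rates, localisation has been proved for growth models on fixed finite graphs [7, 8]. We know of no earlier estimation theory for unbounded rates in the thermodynamic limit.

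Domination by a rare, fast-growing cluster is a known mechanism. Waclaw and Evans [9] used it to predict a condensation time of order $(\log L)^{1-\gamma}$ in a mass transport model on $L$ sites. Our $\tau_m$ has the same form for power rates. Related questions about blow-up on unbounded domains are studied for stochastic heat equations in [10, 11].

We borrow several general ideas. These are partial likelihood [12], preservation of convexity by birth processes (cf. [13]), and Le Cam's arguments for two-point bounds, null sets of superefficiency and mixed normality [14]. The main work is to find the order of the information. In particular, we must show that a growing cluster cannot supply extra information by spreading across the window.

## 3 Notation and assumptions

Let $D_m\subset\mathbf R^d$ be a cube of volume $m$, and let $R>0$ be known. Write $\nu(x,\mathbf y)$ for the number of points of $\mathbf y$ within distance $R$ of $x$; these are the *neighbours* of $x$. Given $X(i)=(X_1,\dots,X_i)$, the next point has density proportional to $\beta_{\nu(x,X(i))}$ on $D_m$. We observe $X(\ell_m)$. Put $\nu_i=\nu(X_i,X(i-1))$ and, as in [2],
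$$t_j=\#\{i\le\ell_m:\nu_i=j\},\qquad \Gamma_{j,i}=|\{x\in D_m:\nu(x,X(i))=j\}|.$$

**Assumption 1.** $\ell_m/m\to\mu\in(0,\infty)$.

**Assumption 2.** $\beta_0=1$, and $B^{-1}b_k\le\beta_k\le Bb_k$ for all $k$, where $B$ is a constant and
$$b_k=a_0+\dots+a_k,\qquad 1=a_0\le a_1\le a_2\le\cdots.$$

Assumption 2 holds for every positive, unbounded, eventually convex sequence with $\beta_0=1$. It puts no upper limit on the growth. Note that $g_k:=b_k/(k+1)$ is nondecreasing and at least $1$.

The function
$$\Pi(\lambda)=\prod_{k\ge0}\max(1,\lambda/b_k),\qquad\lambda\ge1,$$
increases continuously and strictly from $1$ to $\infty$. For an integer $n\ge1$, define $\lambda_n$ by $\Pi(\lambda_n)=n$, and put
$$k_n=\#\{k:b_k<\lambda_n\},\qquad s_n(p)=\sum_{0\le k<p}\frac1{\max(b_k,\lambda_n)},\qquad s_n=s_n(n).$$
The *time scale* and the *effective sample size* for $\beta_j$ are
$$\tau_m=\min_{1\le n\le m}s_n,\qquad \varphi_j=\varphi_{j,m}=m\tau_m^{j+1}. \tag{2}$$
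The sequence $\tau_m$ is nonincreasing, and $\tau_1=1$. The following facts are proved in the Appendix.

**Lemma 3.1.** *Under Assumption 2:*

*(a) $k_n\to\infty$, $k_n\le1+\log_2n$, and $\tau_m=m^{-o(1)}$;*

*(b) $s_n(n^2)\le Cs_n(n^{1/3})$ for all $n$;*

*(c) $\inf_m\tau_m>0$ if and only if (1) holds.*

Positive constants $c,C$ may depend on the model and on the fixed indices $j,N$, but not on $m$, $n$ or $\varepsilon$. We take $m$ large whenever needed.

## 4 The results

The main result is the following lower bound.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and fix $j\ge1$. Hold all rates other than $\beta_j$ fixed, and write $\mathsf P_{m,y}$ for the law when $\beta_j=y$. Let $\tilde\beta_m$ be any estimators of $\beta_j$, which may depend on the other rates.*

*(i) For all $y,\varepsilon>0$ there is $c_0=c_0(y,\varepsilon)>0$, independent of the estimators, such that with $h_m=c_0\varphi_j^{-1/2}$,*
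$$\liminf_{m\to\infty}\ \max_{z\in\{y,\,y+h_m\}}\mathsf P_{m,z}\big(|\tilde\beta_m-z|\ge h_m/2\big)\ge\tfrac12-\varepsilon.$$

*(ii) If $r_m/\sqrt{\varphi_j}\to\infty$, then the set of $y>0$ for which $r_m(\tilde\beta_m-y)$ is tight under $\mathsf P_{m,y}$ has Lebesgue measure zero.*

To attain the bound, fix any $N\ge1$ and put $\theta_k=\log\beta_k$. For $\vartheta\in\mathbf R^N$, with $\vartheta_0=0$, define
$$L(\vartheta)=\sum_{i\le\ell_m:\ \nu_i\le N}\Big(\vartheta_{\nu_i}-\log\sum_{k=0}^Ne^{\vartheta_k}\Gamma_{k,i-1}\Big).$$
This is the log likelihood of [2], with the terms for arrivals having more than $N$ neighbours removed. Computing it requires no knowledge of $\tau_m$ or of the remaining rates. Let $\hat\theta$ be its maximiser, $\hat\beta_j=e^{\hat\theta_j}$, and $\hat\Sigma(\vartheta)=-\nabla^2L(\vartheta)$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold.*

*(i) With probability tending to one, $\hat\theta$ exists and is unique. For $1\le j\le N$, the sequence $\sqrt{\varphi_j}\,(\hat\beta_j-\beta_j)$ is tight.*

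*(ii) If in addition $(\beta_k)$ is nondecreasing, then*
$$\frac{\hat\theta_j-\theta_j}{\sqrt{(\hat\Sigma(\hat\theta)^{-1})_{jj}}}\Rightarrow\mathcal N(0,1),\qquad(\hat\theta-\theta)^T\hat\Sigma(\hat\theta)(\hat\theta-\theta)\Rightarrow\chi^2_N.$$

Combining these theorems with Lemma 3.1(c) gives the threshold.

**Corollary 4.3.** *Let Assumptions 1 and 2 hold. If (1) holds, then $\sqrt m(\hat\beta_j-\beta_j)$ is tight for $1\le j\le N$. If (1) fails, then for every $j\geq1$ and every sequence of estimators, $\sqrt m(\tilde\beta_m-\beta_j)$ fails to be tight for almost every value of $\beta_j$.*

## 5 The model likelihood

We embed the sample in continuous time. Take a unit Poisson process on $D_m\times[0,\infty)^2$. Accept an atom $(x,s,z)$ as a birth at place $x$ and time $s$ if
$$z\le\beta(s,x):=\beta_{\nu(x,\mathcal X_{s-})\wedge\ell_m},$$
where $\mathcal X_s$ is the set of births up to time $s$. The first $\ell_m$ births have the law of $X(\ell_m)$. Denote their times by $T_1<\dots<T_{\ell_m}=T$. The cap at $\ell_m$ has no effect up to time $T$.

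Let $V_j(s)=|\{x\in D_m:\nu(x,\mathcal X_s)\ge j\}|$ and $\Gamma_j(s)=V_j(s)-V_{j+1}(s)$. Put
$$I_j=\int_0^T\Gamma_j(s)\,ds,\qquad J_j=\frac1m\int_0^T\Gamma_0(s)\Gamma_j(s)\,ds\le I_j.$$

We use two standard facts about point processes [15]. Let $y(s,x)$ be bounded and predictable. Write $y_i=y(T_i,X_i)$ and $[y]=\int_0^T\!\int_{D_m}y(s,x)\beta(s,x)\,dx\,ds$. First, if $y\ge-1/2$, multiplying the birth rate by $1+y$ changes the law of the path on $[0,T]$ by the likelihood ratio
$$\Lambda=e^{-[y]}\prod_{i\le\ell_m}(1+y_i). \tag{3}$$
Second, by Lenglart's inequality,
$$[y^2]=O_{\mathsf P}(u_m)\quad\text{implies}\quad\sum_{i\le\ell_m}y_i-[y]=O_{\mathsf P}(\sqrt{u_m}). \tag{4}$$

Both theorems follow from the next lemma, which is proved in Sections 6.3–6.5.

**Lemma 5.1.** *Under Assumptions 1 and 2, for each fixed $j\ge1$:*

*(a) $\mathsf P(T\le C_0\tau_m)\to1$ for some constant $C_0$;*

*(b) $\varphi_j/J_j=O_{\mathsf P}(1)$;*

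*(c) $I_j=O_{\mathsf P}(\varphi_j)$.*

## 6 Proofs

### 6.1 Proof of Theorem 4.1

We may allow the estimators to use the birth times as well. By (3), the likelihood ratio of $\beta_j=y+h$ against $\beta_j=y$, for $h>0$, satisfies
$$\log\Lambda=t_j\log(1+h/y)-hI_j=\frac hy(t_j-yI_j)+O(h^2t_j).$$
Lemma 5.1(c) and (4) give $t_j-yI_j=O_{\mathsf P}(\sqrt{\varphi_j})$ and $t_j=O_{\mathsf P}(\varphi_j)$. So for $h\le c_0\varphi_j^{-1/2}$ and $c_0\le1$, the quantity $|\log\Lambda|$ is at most $c_0$ times a tight variable that does not depend on $c_0$ or $h$.

The total variation distance between the two laws is $\mathsf E(1-\Lambda)^+$. Its upper limit therefore tends to zero with $c_0$. The events $\{|\tilde\beta_m-y|<h/2\}$ and $\{|\tilde\beta_m-y-h|<h/2\}$ are disjoint, and (i) follows.

For (ii), choose $h_m$ with $r_mh_m\to\infty$ and $h_m\sqrt{\varphi_j}\to0$. Put $f_m(y)=\mathsf P_{m,y}(|\tilde\beta_m-y|\ge h_m/2)$. Changing one rate does not require changing $(b_k)$, so the preceding argument gives
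$$\liminf_m\,\big(f_m(y)+f_m(y+h_m)\big)\ge1\qquad\text{for every }y>0.$$
Fix $y_0$ and let $\mathcal S=\{y\in(0,y_0):f_m(y)\to0\}$. Since $h_m\to0$,
$$\int_{\mathcal S}\big(f_m(y)+f_m(y+h_m)\big)dy\le2\int_{\mathcal S}f_m(y)\,dy+|(\mathcal S+h_m)\setminus\mathcal S|\to0.$$
Fatou's lemma gives $|\mathcal S|=0$. Tightness at $y$ implies $f_m(y)\to0$, which proves (ii). ∎

### 6.2 Proof of Theorem 4.2

*Part (i).* Put $\alpha(s)=\sum_{k=0}^N\beta_k\Gamma_k(s)\le Cm$ and $p_k=\beta_k\Gamma_k/\alpha$, with $0/0=0$. Let $p=(p_1,\dots,p_N)^T$. The score $S=\nabla L(\theta)$ has components
$$S_k=\sum_{i\le\ell_m:\ \nu_i\le N}\big(\mathbf 1_{\{\nu_i=k\}}-p_k(T_i-)\big).$$
Its compensator is zero, and its predictable covariation is
$$\Sigma=\int_0^T\alpha\,\big(\operatorname{diag}p-pp^T\big)\,ds. \tag{5}$$
For $w\in\mathbf R^N$ and $w_0=0$,
$$w^T(\operatorname{diag}p-pp^T)w=\sum_{0\le k<l\le N}p_kp_l(w_k-w_l)^2. \tag{6}$$
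This lies between $p_0\sum p_kw_k^2$ and $\sum p_kw_k^2$. Hence $c\operatorname{diag}(J_k)\le\Sigma\le C\operatorname{diag}(I_k)$.

Set $F=\operatorname{diag}(\varphi_k^{-1/2})$ and $H_m=F\Sigma F$. By Lemma 5.1 and (4), the sequences $H_m$, $H_m^{-1}$ and $FS$ are tight. The matrix $\hat\Sigma(\theta)$ is a sum of bounded jumps occurring at rate $\alpha$, and its compensator is $\Sigma$. Thus $\hat\Sigma(\theta)-\Sigma=O_{\mathsf P}(\sqrt m)$. Since $\varphi_k=m^{1-o(1)}$, we get $F\hat\Sigma(\theta)F=H_m+o_{\mathsf P}(1)$.

By (6), changing each coordinate of $\vartheta$ by at most $\eta$ changes the quadratic form $\hat\Sigma(\vartheta)$ by a factor between $e^{-4\eta}$ and $e^{4\eta}$. Therefore, uniformly for bounded $w$,
$$L(\theta+Fw)-L(\theta)=w^TFS-\tfrac12w^TH_mw+o_{\mathsf P}(1).$$
With probability tending to one $L$ is strictly concave. Comparing the value at $w=H_m^{-1}FS$ with the values on a small sphere around it shows that the maximiser exists, and that
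$$F^{-1}(\hat\theta-\theta)=H_m^{-1}FS+o_{\mathsf P}(1),\qquad F\hat\Sigma(\hat\theta)F=H_m+o_{\mathsf P}(1). \tag{7}$$
This proves (i).

*Part (ii).* Suppose that $(FS,H_m)\Rightarrow(\xi,H)$ along a subsequence. By (7), it suffices to show that the conditional law of $\xi$ given $H$ is $\mathcal N(0,H)$.

Fix $w\in\mathbf R^N$ and write $w^TFS=\sum_iy_i$. Here $y$ is predictable, vanishes after $T$, and satisfies
$$[y]=0,\qquad[y^2]=w^TH_mw,\qquad|y|\le\eta:=C|w|\varphi_N^{-1/2}\le m^{-1/2+o(1)}.$$
Let $\mathcal X'$ be the process whose birth rate is multiplied by $1+y$, with $y$ evaluated on its own path. By (3), and (4) applied to $y^2$, its likelihood ratio satisfies
$$\log\Lambda=w^TFS-\tfrac12w^TH_mw+o_{\mathsf P}(1). \tag{8}$$

We claim that this perturbation does not change the limit law of $H_m$. Let $\mathcal X^\pm$ be the processes with all rates multiplied by $1\pm\eta$, and build all four processes from one Poisson process. Since $(\beta_k)$ is nondecreasing, both $\mathcal X_s$ and $\mathcal X'_s$ lie between $\mathcal X^-_s$ and $\mathcal X^+_s$ for all $s$.

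The process $\mathcal X^\pm$ has the law of $(\mathcal X_{(1\pm\eta)s})_{s\ge0}$. As $0\le V_k\le m$, a change of variables gives, with $t_0=2C_0$,
$$\mathsf E\int_0^{t_0}(V_k^+-V_k^-)\,ds\le C\eta m,\qquad\mathsf E(T^-\wedge t_0-T^+\wedge t_0)\le C\eta.$$
Also $\mathsf P(T^-\le t_0)\to1$. The integrand in (5) is a Lipschitz function of $(V_0,\dots,V_{N+1})$, with a constant independent of $m$. So the values of the functional (5) on $\mathcal X$ and on $\mathcal X'$ differ by $O_{\mathsf P}(\eta m)=o_{\mathsf P}(\varphi_N)$. This proves the claim.

Under the perturbed law, $\sum y_i$ has compensator $w^TH_mw$ and predictable variation at most $2w^TH_mw$. By the claim it is tight under that law. Since $\log\Lambda\le\sum y_i$, the ratios $\Lambda$ are uniformly integrable under the original law. For bounded continuous $f$, we may now pass to the limit in $\mathsf E[\Lambda f(H_m)]$ in two ways, using (8) and the claim. This gives
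$$\mathsf E\big[e^{w^T\xi-w^THw/2}f(H)\big]=\mathsf Ef(H).$$
Thus $\mathsf E(e^{w^T\xi}\mid H)=e^{w^THw/2}$ for every $w$, as required. ∎

### 6.3 Proof of Lemma 5.1(a)

We first set up notation for the remaining proofs. Divide $D_m$ into congruent cubic *cells* of diameter between $R/2$ and $R$, and let $v$ be their volume. Write $Q\sim Q'$ if the distance between the cells is at most $R$, allowing $Q=Q'$. Each cell is adjacent to at most $\kappa=\kappa(d)$ cells. Let $U_Q(s)$ be the number of points of $\mathcal X_s$ in $Q$, and let $W_Q=\sum_{Q'\sim Q}U_{Q'}$. Then
$$U_Q(s)\le\nu(x,\mathcal X_s)\le W_Q(s),\qquad x\in Q. \tag{9}$$

Let $Z$ be the pure birth process with rates $b_k$, started at $0$. It reaches $p$ at time $\sum_{k<p}E_k/b_k$, where the $E_k$ are independent standard exponential variables. Define $Z^Q$ by counting successively those atoms $(x,s,z)$ with $x\in Q$ and $z\le b_{Z^Q(s-)}/B$. The processes $Z^Q$ are independent copies of $(Z_{vs/B})_{s\geq0}$. By (9) and induction over the atoms,
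$$Z^Q(s)\le U_Q(s),\qquad s\le T. \tag{10}$$

Choose $n\le m$ with $s_n=\tau_m$. Let $r=\#\{k:b_k\le\lambda_n/4\}\le n$, and let $p=An$ for a large fixed integer $A$. We have $1-e^{-4u}\ge2u$ on $[0,1/4]$. Hence the probability that $E_k/b_k\le4/\lambda_n$ for all $k<r$ is at least
$$\prod_{k<r}(2b_k/\lambda_n)\ge2^r/n.$$
For $k\ge r$ we have $1/b_k\le4/\max(b_k,\lambda_n)$. Markov's inequality for the sum of the remaining terms gives
$$\mathsf P\big(Z_{8s_n(p)}\ge p\big)\ge2^{r-1}/n.$$
By Lemma 3.1(b), $s_n(p)\le C_A\tau_m$.

The number of cells in which $Z^Q$ reaches $p$ by time $8BC_A\tau_m/v$ is therefore binomial, with mean at least $2^{r-1}m/(vn)$. This mean tends to infinity, because $r\to\infty$ along any subsequence on which $n>\sqrt m$. So, with probability tending to one, there are at least $m/(4vn)$ such cells. They contribute at least $Am/(4v)$ to $\sum_QZ^Q$, which exceeds $\ell_m$ if $A$ is large. Now (10) proves (a). ∎

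### 6.4 Proof of Lemma 5.1(b)

We use the following bound on the early stage of the process.

**Proposition 6.1.** *Fix $j\ge0$. For each sufficiently small $\varepsilon>0$, with $t=\varepsilon\tau_m$, there are events $\mathcal E_m$ such that $\mathsf P(\mathcal E_m)\to1$ and, for large $m$,*
$$\mathsf E\Big[\sum_Q\big(W_Q(t\wedge T)-j\big)^+;\ \mathcal E_m\Big]\le Cmt^{j+1}.$$

Apply the proposition with indices $0$ and $j$, and recall that $t\le\varepsilon$. With probability at least $1-C\sqrt\varepsilon-o(1)$,
$$\sum_QW_Q(t\wedge T)\le\sqrt\varepsilon\,m,\qquad\sum_Q\big(W_Q(t\wedge T)-j\big)^+\le\sqrt\varepsilon\,mt^j.$$
For small $\varepsilon$, the first bound forces $T>t$ and $V_1(t)\le m/2$. The second then gives $V_{j+1}(t)\le C\sqrt\varepsilon\,mt^j$.

On the other hand, $\mathsf P(Z^Q(t/2)\ge j)\ge ct^j$ and $mt^j\to\infty$. By (9) and (10), we have $V_j(t/2)\ge cmt^j$ on $\{T>t\}$, outside an event of probability $o(1)$. For small $\varepsilon$ it follows that $\Gamma_0\ge m/2$ and $\Gamma_j\ge cmt^j/2$ throughout $[t/2,t]$. Hence
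$$\mathsf P\big(J_j\ge c\varepsilon^{j+1}\varphi_j\big)\ge1-C\sqrt\varepsilon-o(1),$$
which proves (b).

*Proof of Proposition 6.1.* Write $\Delta f(k)=f(k+1)-f(k)$. If $f$ is nondecreasing and convex, then
$$b_l\Delta f(k)+b_k\Delta f(l)\le b_k\Delta f(k)+b_l\Delta f(l).$$
Births in $Q'$ occur at rate at most $vBb_{W_{Q'}}$, and adjacency is symmetric. So there is a constant $C_1$ such that, before $T$,
$$\text{the drift of }\sum_Qf(W_Q)\text{ is at most }C_1\sum_Qb_{W_Q}\Delta f(W_Q). \tag{11}$$
Put
$$t'=C_1t,\qquad G=\frac{\log m}{4t'},\qquad K=\max\{k\le\ell_m:a_k\le G\}.$$
Note that $K\to\infty$. Let $M=\max_QW_Q$, $\sigma=T\wedge\inf\{s:M(s)>K\}$ and $\mathcal E_m=\{\sigma\ge t\wedge T\}$.

*Step 1: $\mathsf P(\mathcal E_m)\to1$.* If $K=\ell_m$, then $\sigma=T$. Otherwise $b_k>(k-K)G$ for $k>K$. For small $\varepsilon$ this gives
$$s_m(K+1)\ge s_m-(1+\log m)/G\ge\tau_m-8t'\ge\tau_m/2. \tag{12}$$
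Moreover $K+1\ge k_m$. Indeed, otherwise $\lambda_m>b_{K+1}>G$, and Lemma 3.1(a) would give $s_m(K+1)\le k_m/G\le12t'$, contradicting (12) for small $\varepsilon$.

Define
$$\psi(k)=2^k\prod_{i<k}\max(1,\lambda_m/b_i),\qquad \mathcal A(s)=\int_0^s\max(b_{M(u)},\lambda_m)\,du.$$
Since $\psi(k+1)\ge2\psi(k)$, the function $\psi$ is increasing and convex. Also $b_k\Delta\psi(k)\le2\max(b_k,\lambda_m)\psi(k)$. By (11), the process $e^{-2C_1\mathcal A}\sum_Q\psi(W_Q)$, stopped at $T$, is a nonnegative supermartingale. It starts at $m/v$, so with probability at least $1-C2^{-k_m/2}$ it never exceeds $m2^{k_m/2}$.

We work on this event, at times up to $T$. For $k\ge k_m$ we have $\psi(k)=2^km$. Consequently
$$M(s)\ge k_m\quad\text{implies}\quad M(s)\le C_2\mathcal A(s),\qquad C_2=4C_1/\log2. \tag{13}$$
If $M(s)<k_m$, then $b_{M(s)}<\lambda_m$. In both cases
$$\mathcal A'(s)\le\max\big(b_{\lfloor C_2\mathcal A(s)\rfloor},\lambda_m\big).$$
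Thus $C_2\mathcal A$ needs time at least $s_m(K+1)/C_2$ to reach $K+1$. By (13), so does $M$. By (12), this time exceeds $t$ when $\varepsilon$ is small. Since $k_m\to\infty$, Step 1 is complete.

*Step 2: comparison with a single birth process.* Let $\tilde Z$ be the pure birth process with rates $\tilde b_k=\sum_{i\le k}a_{i\wedge K}$. These rates are convex, equal $b_k$ for $k\le K$, and are at most $\min(b_k,G(k+1))$. Put
$$u_k(s)=\mathsf E\big[(\tilde Z_s-j)^+\mid\tilde Z_0=k\big]\ge(k-j)^+.$$
Then $u_k'=\tilde b_k\Delta u_k$, and $\Delta u_k\ge0$ by monotone coupling.

For $k\ge K\ge j$ the rates are affine in $k$, and hence so is $u_k(s)$. For smaller $k$ we use the identity
$$(\Delta^2u_k)'=-\tilde b_k\Delta^2u_k+\tilde b_{k+2}\Delta^2u_{k+1}+(\Delta^2\tilde b_k)\Delta u_{k+1}.$$
Since $\Delta^2u_k(0)\ge0$, downward induction on $k$ shows that $u_k(s)$ is convex in $k$.

By (11), the process $\sum_Qu_{W_Q(s)}(t'-C_1s)$, stopped at $\sigma\wedge t$, is a supermartingale. On $\mathcal E_m$ we have $\sigma\wedge t=T\wedge t$. So the expectation in the proposition is at most $(m/v)u_0(t')$.

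*Step 3: $u_0(t')\le Ct^{j+1}$.* Let $p\le p_*:=\lfloor m^{1/3}\rfloor$ be an integer exceeding a large constant, and put $n=p^3$. Lemma 3.1 gives $p\ge k_n$ and $s_n(p)\ge c\tau_m$. We use Chernoff's bound and the inequality $1+2x\ge\max(1,x)2^{\min(1,x)}$ for $x\geq0$. For small $\varepsilon$,
$$\mathsf P(Z_{t'}\ge p)\le e^{2\lambda_nt'}\prod_{k<p}\Big(1+\frac{2\lambda_n}{b_k}\Big)^{-1}\le\frac1n\,e^{2\lambda_nt'}2^{-\lambda_ns_n(p)}\le p^{-3}.$$
Hence $\mathsf P(Z_{t'}\ge p)\le Cp^{-3}$ for all $1\le p\le p_*$.

We also have $\mathsf P(Z_{t'}\ge p)\le b_0\cdots b_{p-1}(t')^p$. Use this bound directly for $j<p\le2j+2$. For larger $p$, take the geometric mean of its value at $2j+2$ and $Cp^{-3}$. Summing gives
$$\sum_{j<p\le p_*}\mathsf P(Z_{t'}\ge p)\le Ct^{j+1}.$$

Started from $0$, the process $\tilde Z$ is dominated by $Z$, and $\tilde Z+1$ is dominated by a Yule process of rate $G$. The latter gives $\mathsf E\tilde Z_{t'}^2\le2e^{2Gt'}=2\sqrt m$. By the Cauchy–Schwarz inequality,
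$$u_0(t')\le Ct^{j+1}+\mathsf E[\tilde Z_{t'};\tilde Z_{t'}>p_*]\le Ct^{j+1}+Cm^{-1/4}.$$
The last term is $o(t^{j+1})$ by Lemma 3.1(a). ∎

### 6.5 Proof of Lemma 5.1(c)

If $\inf_m\tau_m>0$, the claim follows from $I_j\le mT$ and part (a). Suppose that $\tau_m\to0$, and put
$$t=C_0\tau_m,\quad\delta=\tau_m^{j+1},\quad T_\delta=(T-\delta)^+,\quad r=\lceil\delta^{-2}\rceil,\quad q=(2d+1)(j+1).$$
Since $I_j\le TV_j(T_\delta)+m\delta$, it suffices to prove that $V_j(T_\delta)=O_{\mathsf P}(m\tau_m^j)$.

Call a point *low* if it has fewer than $q$ neighbours at birth, and *high* otherwise. A cell contains at most $q$ low points. Low points come from Poisson atoms with $z\le\max_{k<q}\beta_k$. So the set of locations with at least $j$ low neighbours at time $t$ has expected volume at most $Cmt^j$. Every other location counted in $V_j$ has a high neighbour.

Let $U_Q^*$ count the high points in $Q$. It remains to show that
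$$\sum_{O}\mathsf P\big(U_O^*(T_\delta)\ge1,\ T\le t\big)\le Cm\delta, \tag{14}$$
where the sum is over all cells $O$.

*Step 1: the sample size limits the speed of growth.* Define the nondecreasing processes
$$\gamma_Q(s)=\int_Qg_{\nu(x,\mathcal X_s)}\,dx,\qquad A_Q(s)=\frac1B\int_0^s\gamma_Q(u)\,du.$$
By (9), before $T$ the birth rate in $Q$ is at least $(U_Q+1)\gamma_Q/B$. Hence $1/(U_Q+1)$ has drift at most $-\gamma_Q/(2B(U_Q+1))$. It follows that $e^{A_Q/2}/(U_Q+1)$, stopped at $T$, is a supermartingale starting at $1$. Since $\sum_QU_Q(T)=\ell_m$, the Cauchy–Schwarz inequality gives
$$\mathsf E\sum_Qe^{A_Q(T)/4}\le(m/v)^{1/2}(\ell_m+m/v)^{1/2}\le Cm. \tag{15}$$

Fix a cell $O$. Let $\rho(Q)$ be the graph distance from $O$ to $Q$, and put $r_Q=r+\rho(Q)$. At most $C(k+1)^d$ cells have $\rho(Q)\le k$.

Let $\mathcal F_O$ be the event that $\gamma_Q(T_\delta)>r_Q$ for some $Q$. As $\gamma_Q(0)=v<r$, this forces $T>\delta$. Monotonicity of $\gamma_Q$ then gives $A_Q(T)>\delta r_Q/B$. By (15) and Markov's inequality,
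$$\sum_O\mathsf P(\mathcal F_O)\le Cm\sum_{k\ge0}(k+1)^de^{-c\delta(r+k)}\le Cm\delta^{-d-1}e^{-c/\delta}\le Cm\delta. \tag{16}$$

*Step 2: growth rarely starts near $O$.* Call $Q$ a *seed* once its adjacent cells together contain at least $q$ low points. Let $\mathcal G_O$ be the event that some $Q$ with $\rho(Q)\le2r$ is a seed by time $t$. Poisson domination of the low points gives
$$\mathsf P(\mathcal G_O)\le Cr^dt^q\le C\delta. \tag{17}$$

*Step 3: growth from distant seeds rarely reaches $O$.* Suppose that $x\in Q$ has $\nu$ neighbours, of which $h\ge1$ are high. Then $\nu\le h+q\kappa$, so $\beta_\nu\le B(\nu+1)g_\nu\le Chg_\nu$. If $x$ has no high neighbour, its birth rate is bounded by a constant, and a birth there can be high only if $Q$ is a seed. The rate of high births in $Q$ is therefore at most
$$C\gamma_Q\sum_{Q'\sim Q}U_{Q'}^*+C\,\mathbf 1_{\{Q\text{ is a seed}\}}. \tag{18}$$

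Let $\zeta$ be the minimum of $t$, $T$, the first time that some $\gamma_Q$ exceeds $r_Q$, and the first time that some $Q$ with $\rho(Q)\le2r$ is a seed. Consider
$$\Phi(s)=\sum_QU_Q^*(s)\,e^{-(1+s/t)r_Q}.$$
For $s\le t$, the weights of adjacent cells differ by a factor at most $e^2$. By (18), the drift of $\Phi$ before $\zeta$ is at most
$$\Big(C-\frac1t\Big)\sum_Qr_QU_Q^*e^{-(1+s/t)r_Q}+C\sum_{\rho(Q)>2r}e^{-r_Q}\le Cr^de^{-3r},$$
because $t\to0$. Thus $\mathsf E\Phi(\zeta)\le Cr^de^{-3r}$. If $U_O^*(\zeta)\ge1$, then $\Phi(\zeta)\ge e^{-2r}$. Hence
$$\mathsf P\big(U_O^*(\zeta)\ge1\big)\le Cr^de^{-r}\le C\delta. \tag{19}$$
On $\{T\le t\}\setminus(\mathcal F_O\cup\mathcal G_O)$ we have $\zeta\ge T_\delta$. So (16), (17) and (19) give (14). ∎

## 7 Examples

In each row below, the optimal error for $\beta_j$ has order $m^{-1/2}\tau_m^{-(j+1)/2}$. Define $\mathcal L=1$ on $[1,e]$ and $\mathcal L(x)=\log x\cdot\mathcal L(\log x)$ for $x>e$. Thus $\mathcal L(x)$ is the product of the iterated logarithms of $x$ that exceed $1$. Let $\log^*x$ be the number of logarithms needed to bring $x$ down to at most $1$.

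| Order of $\beta_k$ | $\sum_k1/\beta_k$ | Order of $\tau_m$ |
|---|---|---|
| $k(\log k)^\gamma$, $0\le\gamma\le1$ | infinite | $1$ |
| $k\mathcal L(k)$ | infinite | $1$ |
| $k\mathcal L(k)(\log^*k)^\gamma$, $0<\gamma\le1$ | infinite | $(\log^*m)^{-\gamma}$ |
| $k(\log k)^\gamma$, $\gamma>1$ | finite | $(\log\log m)^{1-\gamma}$ |
| $k^\gamma$, $\gamma>1$ | finite | $(\log m)^{1-\gamma}$ |
| $e^{\gamma k}$, $\gamma>0$ | finite | $\sqrt{\log m}\,e^{-\sqrt{2\gamma\log m}}$ |

To verify the table, suppose first that $b_{2k}\le Cb_k$. Then $b_l/b_k\le C((l+1)/(k+1))^C$ for $l\ge k$, so
$$\log n\le\sum_{k<k_n}\log(b_{k_n}/b_k)\le Ck_n.$$
Together with Lemma 3.1(a), this gives $k_n\asymp\log n$ and $\lambda_n\asymp b_{k_n}$. Hence
$$s_n\asymp\sum_{\log n\le k\le n}1/b_k. \tag{20}$$
The first, fourth and fifth rows follow.

For the second and third rows, take $a_k=\mathcal L(k)(1+\log^*k)^\gamma$ for $k\ge1$. Almost everywhere $x\mathcal L'(x)/\mathcal L(x)\le\sum_{i\ge0}e^{-i}$. So $a_{2k}\le Ca_k$ and $b_k\asymp ka_k$. Differentiation in $x$ shows that
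$$\int_{\log x}^x\frac{dy}{y\mathcal L(y)}=1,\qquad x\ge e.$$
By (20), $s_n\asymp(\log^*n)^{-\gamma}$. The same identity shows that $\sum_k1/b_k$ diverges together with $\sum_ii^{-\gamma}$.

In a fixed window containing $k$ points, the uncapped birth process has total rate at most $mBb_k$. It therefore cannot explode when $\sum_k1/b_k=\infty$. So the third row consists of non-explosive models for which accuracy $m^{-1/2}$ is impossible.

In the last row, $\log\Pi(\lambda)=(\log\lambda+O(1))^2/(2\gamma)$. Thus $\lambda_n\asymp e^{\sqrt{2\gamma\log n}}$, $k_n\asymp\sqrt{\log n}$ and $s_n\asymp k_n/\lambda_n$.

Finally, Lemma 3.1(a) shows that the optimal error is always $m^{-1/2+o(1)}$ under Assumption 2. The $o(1)$ can decay arbitrarily slowly. Given positive $\varepsilon_m\to0$, choose $(b_k)$ with $b_{k+1}\ge2b_k$ and
$$\#\{k:b_k<m\}\le\min\big(1/(2\varepsilon_m),\log\log m\big)$$
for large $m$. Since $\lambda_m\le m$, the same bound holds for $k_m$. Since $m\le\lambda_m^{k_m}$, for large $m$ we obtain
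$$\tau_m\le(k_m+2)/\lambda_m\le(k_m+2)m^{-1/k_m}\le m^{-\varepsilon_m}.$$

## Appendix. On the time scale

Here we prove Lemma 3.1.

(a) Since $b_k\ge k+1$, we have $\Pi(\lambda)\le\max_r\lambda^r/r!\le e^\lambda$. Thus $\lambda_n\ge\log n$, and $k_n\to\infty$. If $r=k_n\ge1$, monotonicity of $g_k$ gives
$$n\ge\prod_{k<r}\frac{b_{r-1}}{b_k}\ge\frac{r^r}{r!}\ge2^{r-1}.$$
For every fixed $p$ we have $m\ge\lambda_m^p/(b_0\cdots b_{p-1})$, so $\lambda_m=m^{o(1)}$. Finally, $1\ge\tau_m\ge1/\lambda_m$.

(b) It suffices to consider large $n$. Put $p=\lceil n^{1/3}\rceil$. By (a),
$$s_n(p)\ge\frac1{g_p}\sum_{k_n\le k<p}\frac1{k+1}\ge\frac{c\log n}{g_p},\qquad s_n(n^2)-s_n(p)\le\frac{2\log n}{g_p}.$$

(c) Put $\omega_p=\sum_{k=p}^{2^p}1/b_k$, so that (1) means $\inf_p\omega_p>0$. For large $n$ take $p=\lceil1+\log_2n\rceil$. Then $p\ge k_n$ and $2^p<n^2$, so $\omega_p\le s_n(n^2)\le Cs_n$. Thus (1) implies $\inf_ns_n>0$.

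Conversely, suppose that $\omega_p\le1$, and take $n=\lceil\exp(p/\sqrt{\omega_p})\rceil$. Then $\lambda_n\ge p/\sqrt{\omega_p}$. Monotonicity of $g_k$ also gives $\omega_p\ge cp/g_{2^p}$. Splitting the sum defining $s_n$ at $p$ and $2^p$, we find
$$s_n\le\frac p{\lambda_n}+\omega_p+\frac{\log n}{g_{2^p}}\le C\sqrt{\omega_p}.$$
So $\inf_ns_n=0$ if (1) fails. ∎
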